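# Counting the Gaussian Modes of RBMs: A Sharp $N^{3/4}$ Limit in Reciprocal Space for Unbiased Subcritical Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a Restricted Boltzmann Machine (RBM) onto the singular vectors of its weight matrix gives the reciprocal variables of Toledo-Marín, Maiti, Fox and Melko. If these variables are jointly Gaussian, the machine reduces to uncoupled bosons. We determine how many modes can have this property.

We consider binary RBMs that are unbiased (invariant under flipping all units) and subcritical (the spin coupling matrix and its entrywise hyperbolic tangent have norm at most a fixed $s<1$). We retain $k$ pairs of singular vectors, including all those with nonzero singular value, and blur the reciprocal variables with Gaussian noise of fixed variance. For every such machine, the relative entropy to the nearest Gaussian is comparable to $\sum_{i,j}P_{ij}^4$, where $P$ projects onto the retained singular vectors. The constants do not depend on dimension. For delocalized singular vectors we find the exact leading term and the quartic potential that produces it.

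With $N$ units in the smaller layer, asymptotic Gaussianity therefore requires $k=o(N^{3/4})$, and Haar singular vectors attain this range. If the retained singular values are also bounded below, the free boson distribution and partition function have the smaller sharp thresholds $N^{2/3}$ and $N^{1/2}$. Examples show that $N^{3/4}$ can be exceeded when biases are allowed or active modes are left out.

## 1 Introduction

Statistical physics often describes a generative model through collective variables with Gaussian fluctuations. For an RBM, the natural choice is to project the two layers onto the singular vectors of the weight matrix [1, 2]. In Ref. [2], Toledo-Marín, Maiti, Fox and Melko express the law of these *reciprocal variables* through an effective potential and map the associated diffusion to a system of bosons. From the Haar distribution of the initial singular vectors, and from measurements of kurtosis, they argue that the variables become Gaussian in large machines. The bosons then decouple, with frequencies proportional to $4\pm\beta\lambda_a$, where the $\lambda_a$ are the singular values.

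That evidence concerns one variable at a time, while decoupling needs joint Gaussianity. *How many modes can be jointly Gaussian, and can trained singular vectors do better than random ones?*

Gaussian behavior of random projections is a classical subject [3]. For one projection of independent variables, Ref. [4] obtains the rate $1/N$. For general distributions with concentrated norm and bounded covariance, the number of Gaussian projections that can be guaranteed is of order $\log N/\log\log N$ [5]. Ref. [6] studies this problem through the relative entropy after Gaussian blurring, which we also use.

The closest result we know is Theorem 3 of Bubeck and Ganguly [7]. It treats $k$ orthonormal projections of independent variables with a spectral gap, and for typical directions it bounds the relative entropy by roughly $k^2/N$. For a single normalized sum, the leading term of the relative entropy is known [8]. For interacting spins, Refs. [9, 10] prove central limit theorems for finitely many overlaps of a Hopfield model with a growing number of patterns.

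Here we prove matching upper and lower bounds under the interacting Boltzmann distribution, for arbitrary singular vectors. We assume that the machine is unbiased and subcritical, that all modes with nonzero singular value are retained, and that the blurring is fixed. For small individual weights, subcriticality amounts to staying below the critical value $\lambda_c=4/\beta$ of Ref. [2]. Let $P$ project onto the retained singular vectors, and let $N$ be the size of the smaller layer.

| Approximation | Order of the error | Error can vanish only if |
|---|---|---|
| Best Gaussian | $\sum_{i,j}P_{ij}^4$ | $k=o(N^{3/4})$ |
| Free boson distribution | $\sum_{i,j}P_{ii}P_{jj}P_{ij}^2$ | $k=o(N^{2/3})$ |
| Free boson log partition function | $\sum_iP_{ii}^2$ | $k=o(N^{1/2})$ |

The first two errors are relative entropies. The last two rows also assume that the retained singular values are bounded away from zero. Haar singular vectors attain all three ranges.

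Section 2 fixes the model and the tools, and Section 3 states the main results. Section 4 derives the effective potential and proves them. Section 5 treats free bosons, and Section 6 shows that rotational symmetry is optimal. We close with examples and conclusions.

## 2 A brief account of unbiased Restricted Boltzmann Machines

An RBM gives $(v,h)\in\{0,1\}^N\times\{0,1\}^M$ a probability proportional to $\exp\beta(a\cdot v+b\cdot h+v^\top Wh)$. The layers play symmetric roles below, so we take $N\le M$. We call the machine *unbiased* if $a=-W\mathbf 1/2$ and $b=-W^\top\mathbf 1/2$. The spins $\sigma=(2v-\mathbf 1,2h-\mathbf 1)$ then have the law

$$
\mu(\sigma)\propto e^{\frac12\sigma^\top J\sigma},\qquad J=\frac\beta4\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
$$

For $s<1$, an unbiased machine is *$s$-subcritical* if

$$
\|J\|\le s\quad\text{and}\quad\|\tanh J\|\le s .
$$

Here $\tanh$ acts entrywise and $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|Y\|_m=(\mathbb E|Y|^m)^{1/m}$.

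Schur's bounds for the entrywise product are $\|X\circ Y\|\le\|X\|\|Y\|$ and, when $Y\succeq0$, $\|X\circ Y\|\le\|X\|\max_iY_{ii}$. The first of these, and separately a row-sum estimate, give for $\|J\|\le1$

$$
\|\tanh J\|\le\min\Big\{\tan\|J\|,\ \|J\|+\tfrac13\max_{i,j}|J_{ij}|\Big\}.\tag{1}
$$

Thus $\beta\lambda_{\max}<\pi$ always gives a subcritical machine, and $\beta\lambda_{\max}<4$ does so when the individual weights are small enough.

Our one recent input is Theorem 3 of Guo, Spielman and Zhang [11], which strengthens Refs. [12, 13]. It states that Glauber dynamics for $n$ Ising spins with zero-diagonal coupling $J$ has spectral gap at least $(1-\lambda_{\max}(\tanh J))/n$, whenever this is positive. For an $s$-subcritical machine it implies

$$
\operatorname{Var}f(\sigma)\le\frac1{4(1-s)}\sum_i\mathbb E\big(f(\sigma^{(i)})-f(\sigma)\big)^2,\tag{2}
$$

where $\sigma^{(i)}$ is $\sigma$ with spin $i$ flipped.

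We also use the following classical facts; see Ref. [14] for the first two.

- **Talagrand and log-Sobolev inequalities.** Let $\gamma$ be Gaussian with covariance $\Gamma$. With $W_2$ the quadratic Wasserstein distance and $D$ the relative entropy,
$$
\frac{W_2^2(\nu,\gamma)}{2\|\Gamma\|}\le D(\nu\|\gamma)\le\frac{\|\Gamma\|}2\,\mathbb E_\nu\Big|\nabla\ln\frac{d\nu}{d\gamma}\Big|^2.\tag{3}
$$
- **Moments.** If a centered vector $Y$ satisfies the Poincaré inequality $\operatorname{Var}f(Y)\le B\,\mathbb E|\nabla f(Y)|^2$, then $\|\theta\cdot Y\|_m\le C_m\sqrt B\,|\theta|$.
- **Bessel's inequality.** If the matrix $(\mathbb EH_iH_j)$ has norm at most $B$, then $\sum_i|\mathbb E[H_iY]|^2\le B\|Y\|_2^2$.
- **Cramér's theorem.** Independent summands of a Gaussian vector are Gaussian, possibly degenerate.

## 3 Reciprocal space at finite resolution

Write $\beta W/4=USV^\top$, where $U$ and $V$ have $k\ge1$ orthonormal columns and $S=\operatorname{diag}(s_1,\dots,s_k)$, with $s_a=\beta\lambda_a/4\ge0$. Zero singular values are allowed. The case $S=0$ describes the constraint density of Ref. [2] on any $k$ modes.

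Let $u_1,\dots,u_{N+M}\in\mathbb R^{2k}$ be the rows of the block diagonal matrix $U\oplus V$, and put

$$
z=\sum_i\sigma_iu_i,\qquad K=\begin{pmatrix}0&S\\S&0\end{pmatrix},\qquad P_{ij}=u_i\cdot u_j,\qquad p_i=P_{ii}\le1 .
$$

Up to centering and a factor of two, $z$ is the vector of reciprocal variables. We have $J_{ij}=u_i^\top Ku_j$, and in particular $u_i^\top Ku_i=0$. Since $\sum_iu_iu_i^\top=I$,

$$
\sum_i(u_i\cdot x)^2=|x|^2,\qquad\Big|\sum_ie_iu_i\Big|^2\le\sum_ie_i^2 .\tag{4}
$$

The law of $z$ is discrete, so a potential exists only after choosing a resolution. Fix $t>0$ and an independent standard Gaussian vector $g$. Let $\mu_t$ be the law of

$$
\zeta=z+\sqrt t\,g ,
$$

and write its density as $e^{-\Phi_t}$. We call $\Phi_t$ the effective potential. Set

$$
\Sigma=\mathbb Ezz^\top,\qquad\Gamma=\Sigma+tI,\qquad D(t)=D\big(\mu_t\,\|\,\mathcal N(0,\Gamma)\big).
$$

The log ratio of two Gaussian densities is quadratic, so every nondegenerate Gaussian $\gamma$ satisfies

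$$
D(\mu_t\|\gamma)=D(t)+D\big(\mathcal N(0,\Gamma)\,\|\,\gamma\big).\tag{5}
$$

Hence $D(t)$ is the relative entropy to the nearest Gaussian. The quantity that controls it is

$$
Q=\sum_{i,j}P_{ij}^4=|\mathcal A|^2,\qquad\mathcal A=\sum_iu_i^{\otimes4}.
$$

Throughout, $c,C>0$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $s$ and $t$. For a random vector, $O(\cdot)$ refers to the norm $\|\cdot\|_2$.

**Theorem 1.** *Every $s$-subcritical machine satisfies*

$$
cQ\le D(t)\le CQ .
$$

*For fixed $s$ and $t$, the total variation distance from $\mu_t$ to $\mathcal N(0,\Gamma)$ tends to $0$ if and only if $Q\to0$, and it tends to $1$ if $Q\to\infty$. Without any blurring, $W_2^2(\operatorname{Law}z,\gamma)\ge c(s)Q$ for every Gaussian $\gamma$.*

To measure delocalization, call $\varepsilon\in(0,1]$ *admissible* if

$$
\sum_ip_i^5\le\varepsilon^4Q .\tag{6}
$$

Since $\sum_ip_i^4\le Q$, both $1$ and $(\max_ip_i)^{1/4}$ are admissible. The free boson covariance is $\Sigma_0=(I-K)^{-1}$. Define

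$$
L=\Sigma_0(\Sigma_0+tI)^{-1},\qquad R=\Sigma_0^2(\Sigma_0+tI)^{-1}.
$$

For a centered variable $y$ of variance $\alpha$, the Wick powers are ${:}y^3{:}=y^3-3\alpha y$ and ${:}y^4{:}=y^4-6\alpha y^2+3\alpha^2$.

**Theorem 2.** *For every $s$-subcritical machine and every admissible $\varepsilon$,*

$$
\Phi_t(\zeta)=\mathrm{const}+\frac12\zeta^\top\Gamma^{-1}\zeta+\frac1{12}\sum_i{:}(u_i\cdot L\zeta)^4{:}+O(\varepsilon\sqrt Q).\tag{7}
$$

*As $\varepsilon\to0$ with $s$ and $t$ fixed, uniformly over such machines,*

$$
D(t)=\frac{1+o(1)}{12}\sum_{i,j}(u_i^\top Ru_j)^4 .\tag{8}
$$

Neither formula requires $Q$ to be small. They remain valid when $\mu_t$ and $\mathcal N(0,\Gamma)$ are asymptotically singular.

## 4 Effective potential in reciprocal space

We compute the gradient of $\Phi_t$ one spin at a time. This gives the upper bound in Theorem 1. That bound supplies a coupling with a Gaussian, accurate enough to identify the quartic term. Localized singular vectors need a separate argument, given last.

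In Sections 4.1–4.3, $\varepsilon$ is any admissible number, and all constants are uniform for $t$ in compact subsets of $(0,\infty)$. We use the local fields $\phi_i=u_i^\top Kz$ and the auxiliary vector

$$
\xi=Kz+g/\sqrt t .
$$

### 4.1 Poincaré inequality and cubic fields

**Lemma 1.** *We have $cI\preceq\Sigma\preceq(1-s)^{-1}I$. Both $\zeta$ and $\xi$ satisfy a Poincaré inequality with constant $C$.*

*Proof.* The upper bound on $\Sigma$ is (2) for linear functions. It gives $\mathbb E\phi_i^2\le Cp_i$, and hence $\mathbb E\operatorname{sech}^2\phi_i\ge c$. Given one layer, the spins of the other are independent with variances $\operatorname{sech}^2\phi_i$. Conditioning on each layer in turn gives

$$
2\operatorname{Var}(\theta\cdot z)\ge\sum_i(u_i\cdot\theta)^2\,\mathbb E\operatorname{sech}^2\phi_i\ge c|\theta|^2 .
$$

For $\zeta$ we split the variance as is usual for Gaussian mixtures [15]. Let $\bar f(\sigma)=\mathbb E_gf(z+\sqrt tg)$. A Gaussian shift gives

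$$
\bar f(\sigma^{(i)})-\bar f(\sigma)=\mathbb E_g\big[(f-\bar f)H_i\big],\qquad H_i=e^{-2\sigma_iu_i\cdot g/\sqrt t-2p_i/t}-1 .
$$

The matrix $\mathbb E_gH_iH_j=e^{4\sigma_i\sigma_jP_{ij}/t}-1$ has norm at most $e^{4/t}-1$, by Schur's bound. Bessel's inequality and (2) yield $\operatorname{Var}\bar f\le C\,\mathbb E\operatorname{Var}_gf$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}_gf\le t\,\mathbb E|\nabla f|^2$. Adding the two parts of the variance proves the claim for $\zeta$.

Finally, $\xi$ has the law of $K(z+g/\sqrt t)$ plus an independent Gaussian of covariance $(I-K^2)/t$. It inherits the inequality from $\mu_{1/t}$. ∎

For a centered random vector $Y\in\mathbb R^{2k}$, define the cubic field

$$
T[Y]=\sum_iu_i\,{:}(u_i\cdot Y)^3{:}\ .
$$

Expanding the cube shows that averaging $T[Y+G]$ over an independent centered Gaussian $G$ returns $T[Y]$.

**Lemma 2.**

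*(a) Let $Y$ be $\zeta$ or $\xi$. If $f$ is an odd polynomial map of degree at most three and $\mathbb E\nabla f(Y)=0$, then $\|f(Y)\|_2\le C|\nabla^3f|$. In particular, $T[\xi]=O(\sqrt Q)$.*

*(b) Let $Y,Y'$ be centered, with $\|\theta\cdot Y\|_{10}+\|\theta\cdot Y'\|_{10}\le C|\theta|$ for all $\theta$. If $Y-Y'=O(\sqrt Q)$, then $T[Y]-T[Y']=O(\varepsilon\sqrt Q)$.*

*Proof.* (a) The law of $Y$ is symmetric, so $f$ and $\nabla^2f$ also have mean zero. Apply the Poincaré inequality three times, an iteration familiar from Ref. [16]. For $f=T$ we have $\nabla^3f=6\mathcal A$.

(b) Put $y=u_i\cdot Y$ and $y'=u_i\cdot Y'$. Then

$$
(y^3-y'^3)^2\le C(|y|+|y'|)^5|y-y'|,\qquad\big\|y\,\mathbb Ey^2-y'\,\mathbb Ey'^2\big\|_2\le Cp_i\|y-y'\|_2 .
$$

By Cauchy–Schwarz and $\|y-y'\|_2\le C\sqrt{p_i}$,

$$
\mathbb E\big({:}y^3{:}-{:}y'^3{:}\big)^2\le Cp_i^{5/2}\|y-y'\|_2 .
$$

Summing over $i$ with (4) and (6),

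$$
\|T[Y]-T[Y']\|_2^2\le C\Big(\sum_ip_i^5\Big)^{1/2}\|Y-Y'\|_2\le C\varepsilon^2Q .\qquad∎
$$

### 4.2 A renormalized Gaussian

Differentiating the density gives $\psi:=\nabla\Phi_t(\zeta)=\mathbb E[g/\sqrt t\mid\zeta]$. Consequently

$$
\mathbb E[z\mid\zeta]=\zeta-t\psi,\qquad\mathbb E[\xi\mid\zeta]=K(\zeta-t\psi)+\psi,\qquad\mathbb E[\psi\zeta^\top]=I .\tag{9}
$$

Let $d_i=\mathbb E\phi_i^2\le Cp_i$, and define

$$
\Delta=\sum_i\min\{d_i,\varepsilon/2\}\,u_iu_i^\top,\qquad\Sigma_*=\big((I-\Delta)^{-1}-K\big)^{-1},
$$

$$
\Gamma_*=\Sigma_*+tI,\qquad L_*=(I+K\Sigma_*)\Gamma_*^{-1}.
$$

The matrix $\Delta$ plays the role of the Onsager reaction term [17], and it does not depend on $t$. Since $0\preceq\Delta\preceq\frac\varepsilon2I$ and $I+K\Sigma_0=\Sigma_0$,

$$
\tfrac13I\preceq\Sigma_*\preceq(1-s)^{-1}I,\qquad\|\Sigma_*-\Sigma_0\|+\|L_*-L\|\le C\varepsilon .\tag{10}
$$

**Lemma 3.** *We have*

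$$
\psi=\Gamma_*^{-1}\zeta+\tfrac13L_*^\top\,\mathbb E\big[T[\xi]\,\big|\,\zeta\big]+O(\varepsilon\sqrt Q),\tag{11}
$$

$$
D\big(\mu_t\,\|\,\mathcal N(0,\Gamma_*)\big)\le CQ .\tag{12}
$$

*Proof.* Fix $i$, and write $\eta=u_i\cdot\xi$ and $\tau=p_i/t$. The joint density of $(\sigma,\zeta)$ is proportional to $\exp(\frac12z^\top Kz-|\zeta-z|^2/2t)$. Because $u_i^\top Ku_i=0$, the coefficient of $\sigma_i$ in the exponent is

$$
x=\phi_i+u_i\cdot(\zeta-z+\sigma_iu_i)/t=\eta+\tau\sigma_i .
$$

This is a function of $\zeta$ and the other spins. Given these, $\sigma_i$ has mean $m=\tanh x$. Substituting $\eta=x-\tau\sigma_i$, the conditional mean of $\sigma_i-(1+\tau)\eta+\eta^3/3$ is exactly

$$
\Big(m-x+\frac{x^3}3\Big)+\tau(m-x-x^2m)+\tau^2(m+x)-\frac{\tau^3m}3 .
$$

Its absolute value is at most $C(|x|^5+\tau|x|^3+\tau^2|x|+\tau^3|x|)$. Lemma 1 gives $\|x\|_{10}\le C\sqrt{p_i}$, so this is $O(p_i^{5/2})$. Since $\mathbb E\eta^2=d_i+\tau$, conditioning on $\zeta$ alone gives

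$$
\mathbb E[\sigma_i\mid\zeta]=\mathbb E\big[(1-d_i)\eta-\tfrac13{:}\eta^3{:}\,\big|\,\zeta\big]+O(p_i^{5/2}).
$$

Replacing $d_i$ by $\min\{d_i,\varepsilon/2\}$ affects only rows with $p_i\ge c\varepsilon$. On those rows it costs $O(p_i^{3/2})=O(p_i^{5/2}/\varepsilon)$. Multiply by $u_i$ and sum. By (4) and (6),

$$
\mathbb E[z\mid\zeta]=(I-\Delta)\,\mathbb E[\xi\mid\zeta]-\tfrac13\mathbb E\big[T[\xi]\,\big|\,\zeta\big]+O(\varepsilon\sqrt Q).
$$

Let $A=I-(I-\Delta)K$. Then $A\Sigma_*=I-\Delta$ and $A^{-1}=I+\Sigma_*K$. Inserting (9), we find

$$
A\Gamma_*\psi=A\zeta+\tfrac13\mathbb E\big[T[\xi]\,\big|\,\zeta\big]+O(\varepsilon\sqrt Q).
$$

Since $\Gamma_*^{-1}A^{-1}=L_*^\top$, this is (11). Lemma 2(a) now gives $\psi-\Gamma_*^{-1}\zeta=O(\sqrt Q)$, and (3) gives (12). ∎

By (5), this proves the upper bound $D(t)\le CQ$.

### 4.3 Quartic coupling of the bosons

We prove Theorem 2 in three steps.

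**Step 1: the conditional cubic field.** Let $\xi'=\xi+g'$, with $g'$ a new standard Gaussian vector. The pair $(\xi',\zeta)$ equals $(Kz,z)$ plus independent Gaussian noise of covariance

$$
\begin{pmatrix}1+1/t&1\\1&t\end{pmatrix}\otimes I\succeq2t'I,\qquad t'=\frac{t}{2(1+t+1/t)} .
$$

The map $z\mapsto(Kz,z)$ has squared norm at most $2$. So $(\xi',\zeta)$ can be generated by applying this map to a sample of $\mu_{t'}$ and adding further independent Gaussian noise.

Compare it with the pair $(\xi'_*,\zeta_*)$ built in the same way from $z_*\sim\mathcal N(0,\Sigma_*)$. By data processing and (12) at resolution $t'$, the relative entropy of the first pair to the second is at most $CQ$. Given $\zeta_*$, the vector $\xi'_*$ is Gaussian with mean $L_*\zeta_*$ and a fixed covariance $B\preceq CI$. The chain rule therefore gives

$$
\mathbb E\,D\big(\operatorname{Law}(\xi'\mid\zeta)\,\|\,\mathcal N(L_*\zeta,B)\big)\le CQ .
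$$

Apply (3) conditionally on $\zeta$. This produces $G\sim\mathcal N(0,B)$, independent of $\zeta$, with $\xi'=L_*\zeta+G+O(\sqrt Q)$. Averaging over $g'$, using Lemma 2(b), and averaging over $G$, we get

$$
\mathbb E\big[T[\xi]\,\big|\,\zeta\big]=\mathbb E\big[T[\xi']\,\big|\,\zeta\big]=T[L_*\zeta]+O(\varepsilon\sqrt Q).
$$

Lemma 2(a) applies to $f(\zeta)=L_*^\top T[L_*\zeta]-LT[L\zeta]$. Its third derivative is $6\big((L_*^\top)^{\otimes4}-L^{\otimes4}\big)\mathcal A$, which has norm at most $C\varepsilon\sqrt Q$ by (10). Thus (11) becomes

$$
\psi=\Gamma_*^{-1}\zeta+\tfrac13LT[L\zeta]+O(\varepsilon\sqrt Q).\tag{13}
$$

**Step 2: the cubic field has almost no linear part.** By (12) and (3), we can couple $\zeta$ with $\zeta_*\sim\mathcal N(0,\Gamma_*)$ so that $\zeta-\zeta_*=O(\sqrt Q)$. Lemma 2(b) gives

$$
T[L\zeta]=\sum_iu_iH_i+O(\varepsilon\sqrt Q),\qquad H_i={:}(u_i\cdot L\zeta_*)^3{:}\ .\tag{14}
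$$

We omit the rows with $p_i=0$. Wick's formula gives $\mathbb E[H_i\zeta_*]=0$ and $\mathbb EH_iH_j=6(u_i^\top R_*u_j)^3$, where $R_*=L\Gamma_*L$ satisfies $\|R_*-R\|\le C\varepsilon$.

The Gram matrix of the variables $H_i/p_i$ is the entrywise product of $(6u_i^\top R_*u_j)$ and $\big((u_i^\top R_*u_j)^2/(p_ip_j)\big)$. The first factor has bounded norm. The second is positive semidefinite with bounded diagonal. By Schur's bound, the Gram matrix has bounded norm.

Put $b_i=\mathbb E[H_i\zeta]=\mathbb E[H_i(\zeta-\zeta_*)]$. Bessel's inequality gives $\sum_i|b_i|^2/p_i^2\le CQ$. Also $|b_i|\le\|\Gamma\|^{1/2}\|H_i\|_2\le Cp_i^{3/2}$. Therefore

$$
\Big|\sum_iu_ib_i^\top\Big|^2\le\sum_i|b_i|^2\le C\sum_ip_i^{5/2}\,\frac{|b_i|}{p_i}\le C\varepsilon^2Q .
$$

Together with (14) and $\Gamma\succeq tI$, this shows that the orthogonal projection of $T[L\zeta]$ onto linear functions of $\zeta$ is $O(\varepsilon\sqrt Q)$. By (9), the projection of $\psi$ is $\Gamma^{-1}\zeta$. Subtracting projections in (13) leaves

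$$
\psi-\Gamma^{-1}\zeta=\tfrac13LT[L\zeta]+O(\varepsilon\sqrt Q).\tag{15}
$$

The main term on the right is the gradient of the quartic term in (7). The Poincaré inequality for $\zeta$ now proves (7).

**Step 3: relative entropy.** Let

$$
\mathcal I(t)=\|\psi-\Gamma^{-1}\zeta\|_2^2,\qquad q(t)=\sum_{i,j}(u_i^\top Ru_j)^4=\langle\mathcal A,R^{\otimes4}\mathcal A\rangle .
$$

The eigenvalues of $R$ lie between $c$ and $C$, so $q(t)\asymp Q$. Since $dR/dt=-L^2$, equations (14) and (15) give

$$
\mathcal I(t)=\tfrac23\big\langle\mathcal A,(L^2\otimes R^{\otimes3})\mathcal A\big\rangle+O(\varepsilon Q)=-\tfrac16q'(t)+O(\varepsilon Q).\tag{16}
$$

De Bruijn's identity says that the differential entropy of $\mu_t$ has derivative $\frac12\mathbb E|\psi|^2$. Hence

$$
D'(t)=\tfrac12\operatorname{Tr}\Gamma^{-1}-\tfrac12\mathbb E|\psi|^2=-\tfrac12\mathcal I(t).
$$

By (3) and Lemma 1, it follows that $\big(t+(1-s)^{-1}\big)D(t)$ is nonincreasing. For $t_1>t$ we thus have $D(t_1)\le CQ/t_1$, and directly $q(t_1)\le CQ/t_1^4$, with $C$ independent of $t_1$. Integrating (16) from $t$ to $t_1$,

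$$
\Big|D(t)-\frac{q(t)}{12}\Big|\le\Big(C(s,t,t_1)\,\varepsilon+\frac C{t_1}\Big)Q .
$$

Letting $\varepsilon\to0$ and then $t_1\to\infty$ proves (8). ∎

### 4.4 Localized singular vectors

A row with large $p_i$ lets a single binary unit show through the projection. Each such row costs a fixed amount of entropy.

**Lemma 4.** *For $\kappa>0$ there is $c_\kappa=c(s,t,\kappa)>0$ with the following property. In any $s$-subcritical machine, if $p_i\ge\kappa$, the law of $(u_i\cdot\zeta,\ u_i^\top K\zeta)$ has squared $W_2$ distance at least $c_\kappa$ from every Gaussian on $\mathbb R^2$, degenerate or not.*

*Proof.* Suppose the distance tends to zero along a sequence of machines and rows. Put $r=u_i\cdot z-p_i\sigma_i$. Both $r$ and $\phi_i$ are functions of the other spins, so

$$
\mathbb E[\sigma_if(r,\phi_i)]=\mathbb E[\tanh(\phi_i)f(r,\phi_i)]
$$

for bounded continuous $f$. All second moments are bounded. Along a subsequence, $p_i\to p\ge\kappa$, the triple $(\sigma_i,r,\phi_i)$ converges in law to some $(\sigma,r,\phi)$, and the covariance of the two-dimensional blurring noise converges.

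The displayed identity passes to the limit. So, given $\phi$, the spin $\sigma$ is independent of $r$ and takes both values with positive probability.

The pair $(p\sigma+r,\phi)$ plus independent Gaussian noise is a weak limit of Gaussians, hence Gaussian. By Cramér's theorem the pair itself is Gaussian. Given $\phi$, the sum $p\sigma+r$ is then Gaussian and has an independent two-point summand. This contradicts Cramér's theorem. ∎

*Proof of Theorem 1.* The upper bound was proved in Section 4.2. By (8), there is $\varepsilon_0=\varepsilon_0(s,t)\in(0,1]$ such that $D(t)\ge cQ$ whenever $\varepsilon_0$ is admissible.

Otherwise $\sum_ip_i^5>2\kappa Q$, where $\kappa=\varepsilon_0^4/2$. The rows with $p_i<\kappa$ contribute at most $\kappa\sum_ip_i^4\le\kappa Q$. Hence at least $\kappa Q$ rows have $p_i\ge\kappa$. For any coupling of $\zeta$ with $G\sim\mathcal N(0,\Gamma)$, equation (4) and Lemma 4 give

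$$
2\,\mathbb E|\zeta-G|^2\ge\sum_i\mathbb E\Big[\big(u_i\cdot(\zeta-G)\big)^2+\big(u_i^\top K(\zeta-G)\big)^2\Big]\ge c_\kappa\kappa Q .
$$

By (3), $D(t)\ge cQ$ in this case too.

For total variation, let $\Lambda$ be the log density of $\mu_t$ relative to $\mathcal N(0,\Gamma)$. Under $\mu_t$ it has mean $D=D(t)$. By Lemma 1 and (16), its variance is at most $C\mathcal I(t)\le CQ\le CD$. The one-sided Chebyshev inequality gives $\mu_t(\Lambda>D/2)\ge D/(D+C)$. The Gaussian probability of this event is at most $e^{-D/2}$ times as large, so

$$
d_{\rm TV}\ge(1-e^{-D/2})\frac D{D+C}.
$$

With Pinsker's inequality, this proves both assertions about total variation.

Finally, couple $z$ with any Gaussian vector $G$. Equation (5) and joint convexity of relative entropy give

$$
D(1)\le D\big(\operatorname{Law}(z+g)\,\|\,\operatorname{Law}(G+g)\big)\le\tfrac12\mathbb E|z-G|^2 .
$$

This proves the bound without blurring. ∎

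## 5 Free bosons and the partition function

The free boson model of Ref. [2] replaces the law of $z$ under uniform spins by a standard Gaussian. It therefore predicts the covariance $\Sigma_0$. With $\mathbb E_0$ the uniform average over spins, it also replaces

$$
Z=\mathbb E_0e^{\frac12z^\top Kz}\qquad\text{by}\qquad Z_0=\prod_{a=1}^k(1-s_a^2)^{-1/2}.
$$

The errors in these predictions are governed by the traces of $\mathcal A$. Put $Q_4=Q$ and

$$
Q_3=\Big|\sum_ip_iu_iu_i^\top\Big|^2=\sum_{i,j}p_ip_jP_{ij}^2,\qquad Q_2=\sum_ip_i^2 .
$$

**Theorem 3.** *Suppose that the machine is $s$-subcritical and that $s_a\ge s_->0$ for all $a\le k$. With constants that may also depend on $s_-$,*

$$
D_0(t):=D\big(\mu_t\,\|\,\mathcal N(0,\Sigma_0+tI)\big)\asymp Q_3,\qquad\ln\frac{Z_0}Z\asymp Q_2 .
$$

*Proof for the distribution.* Use Section 4.2 with $\varepsilon=1$. For centered Gaussians whose covariances lie between $cI$ and $CI$, relative entropy is comparable to the squared Euclidean distance between the covariances. Equations (5) and (12) therefore give $|\Sigma-\Sigma_*|^2\le CQ$. By (5) and Theorem 1,

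$$
D_0(t)\asymp Q+|\Sigma-\Sigma_0|^2\asymp Q+|\Sigma_*-\Sigma_0|^2 .
$$

Now $\Sigma_0-\Sigma_*=\Sigma_0(I-\Delta)^{-1}\Delta\Sigma_*$, whose Euclidean norm is comparable to $|\Delta|$. Lemma 1 and $s_a\ge s_-$ give $d_i=u_i^\top K\Sigma Ku_i\asymp p_i$. Hence

$$
|\Delta|^2=\sum_{i,j}\min\{d_i,\tfrac12\}\min\{d_j,\tfrac12\}P_{ij}^2\asymp Q_3 .
$$

Since $P_{ij}^2\le p_ip_j$, we have $Q\le Q_3$, and the claim follows.

*Proof for the partition function.* Let $\chi(w)=w^2/2-\ln\cosh w$. Then $0\le\chi''\le1$ and $\chi'^2\le2\chi$, and

$$
c\min\{w^4,1\}\le\chi(w)\le\frac{w^4}{12},\qquad\chi(w)\le2\chi(w')+(w-w')^2 .\tag{17}
$$

For $y\in\mathbb R^k$, put $X_U(y)=\sum_i\chi((Uy)_i)$, and define $X_V$ likewise. Let $x$ be the visible half of $z$. Summing over the hidden spins gives the first identity below, and a Gaussian integration gives the second:

$$
Z=\mathbb E_0e^{\frac12|Sx|^2-X_V(Sx)},\qquad Z_1:=\mathbb E_0e^{\frac12|Sx|^2}=Z_0\,\mathbb Ee^{-X_U(G)} .
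$$

Here $G\sim\mathcal N\big(0,S^2(I-S^2)^{-1}\big)$. In particular $Z\le Z_1\le Z_0$. By (17), $\mathbb EX_U(G)\asymp\sum_{i\text{ visible}}p_i^2$.

For the upper bound, let $\mathbb E_1$ be $\mathbb E_0$ tilted by $e^{|Sx|^2/2}$. Jensen's inequality gives

$$
\ln(Z_0/Z)\le\mathbb EX_U(G)+\mathbb E_1X_V(Sx).
$$

Under $\mathbb E_1$, the sum of $Sx$ and an independent standard Gaussian has density proportional to $\exp\big(-\frac12y^\top(I-S^2)y-X_U(Sy)\big)$. This density is even and $(1-s^2)$-strongly log-concave, so it has a bounded Poincaré constant [14]. By Jensen's inequality again, $\mathbb E_1(\theta\cdot Sx)^4\le C|\theta|^4$. With (17), this gives $\ln(Z_0/Z)\le CQ_2$.

For the lower bound, let $\nu$ be the law of $G$ tilted by $e^{-X_U}$. By (17), $X_U(y)\le2X_U(y')+|y-y'|^2$. Using (3),

$$
\mathbb EX_U(G)\le2\,\mathbb E_\nu X_U+W_2^2(\nu,\operatorname{Law}G)\le C\big(\mathbb E_\nu X_U+D(\nu\|\operatorname{Law}G)\big)=C\ln\frac{Z_0}{Z_1}.
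$$

Thus $\ln(Z_0/Z)\ge c\sum_{i\text{ visible}}p_i^2$. Exchanging the layers and averaging completes the proof. ∎

## 6 Rotational symmetry

It remains to see how small the $Q_m$ can be. The $p_i$ sum to $k$ in each layer, so convexity bounds $\sum_ip_i^2$ and $\sum_ip_i^4$ from below. Also, the visible block of $\sum_ip_iu_iu_i^\top$ is a $k\times k$ matrix with trace at least $k^2/N$. Finally, the $N^2$ visible entries $P_{ij}^2$ sum to $k$. With Cauchy–Schwarz, these facts give, for all $U$ and $V$,

$$
Q_2\ge\frac{k^2}N,\qquad Q_3\ge\frac{k^3}{N^2},\qquad Q_4\ge\max\Big\{\frac{k^4}{N^3},\frac{k^2}{N^2}\Big\}.\tag{18}
$$

Now let $U$ and $V$ be independent and Haar distributed. For a visible row,

$$
\mathbb Ep_i^m=\prod_{j=0}^{m-1}\frac{k+2j}{N+2j}\le C_m(k/N)^m .
$$

Given $p_i$, the other visible entries $(P_{ij})_{j\ne i}$ form a rotationally invariant vector of squared length $p_i(1-p_i)$. The sum of their fourth powers has conditional mean at most $3p_i^2/N$. Hidden rows obey the same estimates with $M$ in place of $N$. Moreover $Q_3\le\sum_ip_i^3$, because $2p_ip_j\le p_i^2+p_j^2$. Hence, with an absolute constant $C$,

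$$
\mathbb EQ_2\le C\frac{k^2}N,\qquad\mathbb EQ_3\le C\frac{k^3}{N^2},\qquad\mathbb EQ_4\le C\Big(\frac{k^4}{N^3}+\frac{k^2}{N^2}\Big).\tag{19}
$$

On average, Haar singular vectors minimize all three quantities up to a constant factor.

**Corollary 4.** *Fix $t>0$ and let $N\to\infty$ with $M\ge N$. In the statements about $D_0$ and $Z$, assume that all $s_a\ge s_-$ for a fixed $s_->0$.*

*(a) For any sequence of $s$-subcritical machines with $s$ fixed,*

$$
\begin{aligned}
D(t)\to0&\ \Longrightarrow\ k=o(N^{3/4}),\\
D_0(t)\to0&\ \Longrightarrow\ k=o(N^{2/3}),\\
Z/Z_0\to1&\ \Longrightarrow\ k=o(N^{1/2}).
\end{aligned}
$$

*(b) For unbiased machines with independent Haar $U,V$ and deterministic singular values $\lambda_a\le\lambda<4/\beta$, with $\lambda$ and $\beta$ fixed, the three converse implications hold in probability.*

*(c) In the setting of (b), if $M=N$ and $\sqrt N\ll k\ll N$, then in probability*

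$$
D(t)=(1+o(1))\,\frac{(\operatorname{Tr}R)^4}{96N^3}.
$$

*Proof.* Part (a) follows from Theorems 1 and 3 and (18).

In each case of (b), equation (19) gives $Q_4\to0$ in probability. Since $\max|J_{ij}|\le\max_ip_i\le Q_4^{1/4}$, equation (1) makes the machine $s$-subcritical for a fixed $s<1$, with probability tending to one. Theorems 1 and 3 and (19) then apply.

For (c), a row of $U$ or $V$ consists of the first $k$ coordinates of a normalized Gaussian vector in $\mathbb R^N$. The two diagonal blocks of $R$ are equal. Bernstein's inequality and a union bound give, with probability tending to one and simultaneously for all $i$,

$$
p_i=(1+o(1))\frac kN,\qquad u_i^\top Ru_i=(1+o(1))\frac{\operatorname{Tr}R}{2N}.
$$

So the machine is subcritical by (1), and (8) applies. Its $2N$ diagonal terms give the stated value.

The vector $(u_i^\top Ru_j)_{j\ne i}$ has squared length at most $Cp_i$, and its law is invariant under rotations within each layer. The off-diagonal terms therefore have total mean $O(k^2/N^2)=o(k^4/N^3)$. ∎

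## 7 Discussion

**Kurtosis does not test joint Gaussianity.** Take $S=0$ and $k=N=M$, and let $U$ and $V$ be normalized Hadamard matrices. Every reciprocal variable has kurtosis $3-2/N$, yet $Q=2N$. More generally, $k=N$ forces $N\le Q\le2N$. A full-rank $s$-subcritical machine thus has $D(t)\asymp N$, however wide its larger layer is.

**Non-Gaussianity does not imply slow relaxation.** By Lemma 1, the Fokker–Planck equation with potential $\Phi_t$ has a spectral gap bounded below in terms of $s$ and $t$, even when $Q$ is large.

**Two hypotheses cannot be dropped.** Consider a pair of spins whose sum is $-2,0,2$ with probabilities $\frac16,\frac23,\frac16$. The cumulants of this sum of orders three, four and five vanish. An RBM can produce such a pair in two ways:

- Use zero weights, with biases that give the two spins means $\pm1/\sqrt3$.
- Use no biases, and attach both spins to a private unit of the other layer with couplings $\pm w$, where $\tanh w=1/\sqrt3$. This block of $J$ has norm $\sqrt2\,w<0.94$ and is subcritical.

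Build a machine with $N=M$ from disjoint copies of either construction, with $k\ell$ pairs in each layer. Let each reciprocal variable be the normalized sum over $\ell\asymp N/k$ pairs. These variables are independent and belong to the singular value zero.

After blurring, each is a normalized sum of $\ell$ independent, identically distributed variables with a smooth density and the same vanishing cumulants. By the entropic Edgeworth expansion [8], each has relative entropy $O(\ell^{-4})$ to a Gaussian. The total is $O(k^5/N^4)$, which vanishes for $k=o(N^{4/5})$. So the $N^{3/4}$ limit fails if biases are allowed, and it also fails if the modes with nonzero singular value are left out.

**What is not covered.** The upper bounds on relative entropy hold at fixed resolution, and we do not control them as $t\to0$. The lower constant in Theorem 1 is not explicit, because Lemma 4 uses compactness. We make no claim at or above $\lambda_c$.

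## 8 Conclusions

For unbiased subcritical RBMs, observed at fixed resolution with all active modes retained, the single quantity $\sum_{i,j}P_{ij}^4$ determines the relative entropy of the reciprocal variables to the nearest Gaussian, up to constants. With singular values bounded below and Haar singular vectors, the Gaussian description of Ref. [2] fails in three stages as the rank grows. Its partition function fails at $N^{1/2}$, its covariance at $N^{2/3}$, and every Gaussian approximation at $N^{3/4}$, where the quartic coupling (7) becomes detectable. Within this class of machines, no way of breaking rotational symmetry improves any of the three exponents.

## References

[1] A. Decelle, G. Fissore and C. Furtlehner. Thermodynamics of restricted Boltzmann machines and related learning dynamics. *J. Stat. Phys.* 172, 2018.

[2] J. Q. Toledo-Marín, A. Maiti, G. C. Fox and R. G. Melko. Exploring the energy landscape of RBMs: reciprocal space insights into bosons, hierarchical learning and symmetry breaking. arXiv:2503.21536, 2025.

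[3] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.

[4] B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.* 56, 2012.

[5] E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. In *Geometric Aspects of Functional Analysis*, Springer, 2012.

[6] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[7] S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. arXiv:1509.03258.

[8] S. G. Bobkov, G. P. Chistyakov and F. Götze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* 41, 2013.

[9] B. Gentz. A central limit theorem for the overlap in the Hopfield model. *Ann. Probab.* 24, 1996.

[10] A. Bovier and V. Gayrard. An almost sure central limit theorem for the Hopfield model. *Markov Process. Related Fields* 3, 1997.

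[11] H. Guo, D. A. Spielman and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

[12] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. arXiv:2007.08200.

[13] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

[14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[15] J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24, 2018.

[16] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.

[17] D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of "Solvable model of a spin glass". *Phil. Mag.* 35, 1977.
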